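# Convergence Thresholds for Iterative Joint Linear-Programming Decoding of LDPC Codes and Finite-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the iterative joint linear-programming (LP) decoder of Kim and Pfister, which uses one BCJR pass per iteration. Its convergence was observed in simulation but proved only for a modified schedule. Let $K_1,K_2$ be its soft-minimum constants, $d_v$ the largest variable degree, and $\ell$ the number of cyclic inner rounds. We prove convergence whenever $K_1>\ell d_v\chi K_2$, where $\chi$ is a correlation constant of the trellis. It equals $2$ for the precoded dicode channel, but is at least exponential in $K_2$ for every unprecoded linear Gaussian channel with memory. On all these channels, $K_1<d_v\chi K_2$ makes the optimum linearly unstable for a wide class of codes and an open set of received words. The worst-case stability threshold is therefore exact for $\ell=1$. We also construct regular quasi-cyclic codes, each with a codeword for which joint LP decoding has arbitrarily large asymptotic coding gain on the dicode channel. For $\ell\ge4$ and $K_1\ge25\ell d_vK_2$, the iterative decoder needs a number of iterations at least linear in the block length to obtain any fixed gain on that codeword.

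## I. Introduction

Turbo equalization (TE), proposed by Douillard et al. in 1995 [3], decodes a code sent over a finite-state channel (FSC) by exchanging soft information between a BCJR detector and a decoder. It is cheap because one pass through the trellis serves all $N$ bits. However, it has no convergence guarantee, and its error floor is hard to predict. The LP decoder of Feldman, Wainwright, and Karger [4] solves a convex problem whose failures are described by pseudo-codewords. Flanagan [5] and Kim and Pfister [2] extended it to the joint decoding of an FSC and a low-density parity-check (LDPC) code.

In [1], Kim and Pfister combined the two approaches. Following Vontobel and Koetter [6] and Burshtein [7], they smoothed the dual of the joint LP, using a constant $K_1$ for the checks and a constant $K_2$ for the trellis. Their Algorithm 1 has the schedule of TE, and they report that it always converged in simulation. Their proof, however, covers only a schedule that updates the trellis after every bit. Related guarantees for convex message passing [8]–[10] also concern sequential updates. As far as we know, the convergence of Algorithm 1 itself has remained open.

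In this paper, we show how far the guarantee extends. The answer depends on the largest eigenvalue $\chi$ that the BCJR correlation matrix can have.

| Channel (noise variance $\sigma^2$) | $\chi$ |
|---|---|
| precoded dicode | $2$ |
| dicode | $\exp(K_2/2\sigma^2)$ |
| linear, taps $h_0,\dots,h_\nu$, $\nu\ge1$ | at least $\exp(K_2\lvert h_0h_\nu\rvert/2\sigma^2)$ |

With $\ell$ cyclic inner rounds, Algorithm 1 converges if $K_1>\ell d_v\chi K_2$ (Theorem 4). For $\ell=1$, this is the exact worst-case stability threshold on these channels (Theorem 5). On the linear channels, we also exhibit permanent oscillation from the prescribed initialization, for ratios $K_1/K_2$ up to $d_v$ times the exponential in the table (Theorem 7). Making $K_1$ large enough to exclude this makes the decoder exponentially slow in $K_2$ (Lemma 9). Finally, Theorem 10 gives codes and codewords for which the joint LP does not predict the error floor of Algorithm 1.

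The convergence proof follows the auxiliary-function method of generalized iterative scaling [11]. Its key inequality is a form of the entropic independence theorem of Anari et al. [14], which builds on fractional log-concavity [13]. Bradley et al. [12] used a correlation eigenvalue in a similar way to bound the safe parallelism of coordinate descent for $\ell_1$-regularized losses.

Sec. II recalls the decoder. Sec. III derives the threshold, Sec. IV treats the error floor, and Sec. V concludes.

## II. Background: Iterative Joint LP Decoder

### A. Notation

Bits are indexed by $i\in\{1,\dots,N\}$ and checks by $j$, with Tanner-graph neighborhoods $\mathcal N(i)$ and $\mathcal N(j)$. Checks have degree at least two and bits have degree at most $d_v$. A code is *column-regular* if every bit has degree $d_v$. We write $s_i=1-2x_i$ for $x_i\in\{0,1\}$, and $\mathcal E_j$ for the set of sign patterns satisfying check $j$. We set
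$$\kappa=K_2/K_1,\qquad a=\kappa d_v .$$

Our examples have additive white Gaussian noise $n_i$ of variance $\sigma^2$. The trellis starts in the zero state and, as in [1], is not terminated.

- A *linear intersymbol-interference (ISI) channel* has $y_i=\sum_{k=0}^\nu h_kx_{i-k}+n_i$, with $\nu\ge1$ and $h_0h_\nu\ne0$. The dicode channel (DIC) has taps $(1,-1)$, and PR2 has taps $(1,2,1)$.
- The *precoded dicode channel* (pDIC) has state $z_i=z_{i-1}\oplus x_i$ and output $y_i=z_i-z_{i-1}+n_i$.

The metric of a trellis path is its negative log-likelihood. Let $W(s)$ be the sum of $\exp(-K_2\cdot\text{metric})$ over paths with input $s$. We assume $W>0$, which holds with Gaussian noise. Define
$$Z(\theta)=\sum_sW(s)e^{\theta\cdot s},\qquad \mu_\theta(s)=\frac{W(s)e^{\theta\cdot s}}{Z(\theta)},\qquad \gamma_i(\theta)=\operatorname{artanh}\mathbb E_{\mu_\theta}s_i .$$
Thus $\gamma_i$ is half of the BCJR log-likelihood ratio used in [1].

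On a linear ISI channel, expanding the squared distance gives
$$W(s)\propto\exp\Big(\sum_{i<k}J_{ik}s_is_k+\phi\cdot s\Big).$$
The couplings $J_{ik}=J_{ki}$ do not depend on $y$. They vanish for $|i-k|>\nu$, and
$$|J_{i,i+\nu}|=J:=K_2|h_0h_\nu|/4\sigma^2 .$$
The *field* $\phi$ is an invertible affine function of $y$, since the channel matrix is triangular and invertible. Conditioning on the other bits gives
$$|\gamma_i-\phi_i-\theta_i|\le D_i:=\sum_{k\ne i}|J_{ik}| .\tag{1}$$
We *pin* a bit by letting its total field $\phi_i+\theta_i$ tend to $+\infty$. Its conditional probability of $s_i=1$ then tends to one, uniformly in the other bits and fields.

### B. Iterative Joint LP Decoder

The joint LP decoder minimizes the expected metric over distributions on trellis paths whose input marginals lie in the relaxed polytope of [4]. It succeeds if the transmitted path is the unique minimizer.

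Substitute $u_{ij}=K_1m_{i,j}/2$ for the messages of [1]. The smoothed dual objective then equals $-F/K_1$, with $F$ as follows.

> **Problem-DS:** minimize
> $$F(u)=\sum_j\ln\sum_{s\in\mathcal E_j}e^{u_j\cdot s}+\frac1\kappa\ln Z(\theta),\qquad \theta_i=-\kappa\sum_{j\in\mathcal N(i)}u_{ij},$$
> where $u_j=(u_{ij})_{i\in\mathcal N(j)}$.

> **Algorithm 1** [1]. Start from $u=0$ and repeat at most $T$ times:
>
> 1. Compute $\gamma=\gamma(\theta)$ by one BCJR pass.
> 2. Holding $\gamma$ fixed, perform $\ell$ rounds. In each round, for $i=1,\dots,N$ and $j\in\mathcal N(i)$, set
> $$u_{ij}\leftarrow\gamma_i-\operatorname{artanh}l_{ij},\qquad l_{ij}=\prod_{r\in\mathcal N(j)\setminus i}\tanh u_{rj}.\tag{2}$$
> 3. Decide $\hat x_i=1$ if and only if $\gamma_i<0$. Stop if $\hat x$ is a codeword.

The listing in [1] can be read in more than one way as to when $l_{ij}$ is refreshed. We use the cyclic order of its simulations and evaluate $l_{ij}$ from the current messages, as in [1, Lemma 8]. Statements about convergence refer to Steps 1 and 2 repeated indefinitely.

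With $\Lambda_{ij}=u_{ij}+\operatorname{artanh}l_{ij}$, we have
$$\partial F/\partial u_{ij}=\tanh\Lambda_{ij}-\tanh\gamma_i .\tag{3}$$
The update (2) adds $\gamma_i-\Lambda_{ij}$ to $u_{ij}$.

## III. New Results: Convergence Threshold

### A. Threshold Derivation

The derivation has two steps. The first bounds the effect on the trellis of changing all $N$ priors at once. The second evaluates the constant in that bound.

Consider the matrix
$$R_{ik}=\frac{\partial\gamma_i}{\partial\theta_k}=\frac{\operatorname{Cov}(s_i,s_k)}{\operatorname{Var}s_i}=\frac{\mathbb E[s_k\mid s_i=1]-\mathbb E[s_k\mid s_i=-1]}2 .$$
Its entries lie in $[-1,1]$, and it is similar to the correlation matrix of $\mu_\theta$.

**Definition 1.** Let $\chi(y)=\sup_\theta\lambda_{\max}(R)\le N$. Let $\chi$ be the supremum of $\chi(y)$ over all lengths and received words.

**Lemma 2** (after [13], [14]). *For all $\theta,\delta$, with $b=\chi(y)$,*
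$$\ln\mathbb E_{\mu_\theta}e^{\delta\cdot s}\le\frac1b\sum_i\ln\mathbb E_{\mu_\theta}e^{b\delta_is_i}.$$

*Proof.* For positive functions $\zeta_i$ on $\{\pm1\}$, let $G(\zeta)=\ln\mathbb E_{\mu_\theta}\prod_i\zeta_i(s_i)^{1/b}$. Its second derivative in a direction $\dot\zeta$ is
$$b^{-2}\operatorname{Var}\Big(\sum_ir_i\Big)-b^{-1}\sum_i\mathbb Er_i^2,\qquad r_i=\dot\zeta_i(s_i)/\zeta_i(s_i).$$
The moments are taken under $\mu_\theta$ reweighted by the product, which is another $\mu_{\theta'}$. Each $r_i$ is affine in $s_i$, so the variance is at most $b\sum_i\operatorname{Var}r_i$. Hence $G$ is concave.

The tangent at $\zeta\equiv1$ gives $G(\zeta)\le b^{-1}\sum_i(\mathbb E_{\mu_\theta}\zeta_i-1)$. Take $\zeta_i=e^{b\delta_is_i}/\mathbb E_{\mu_\theta}e^{b\delta_is_i}$. ∎

We will use the *chain* of $L$ bits with law proportional to $\exp(J\sum_is_is_{i+1}+\psi\cdot s)$. It is Markov in both directions, so $R_{ik}$ is the product of the one-step entries from $i$ to $k$. Each one-step entry has the form
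$$\tfrac12[\tanh(t+J)-\tanh(t-J)]\in(0,\tanh J].$$
Thus all entries are positive, and all row sums are at most
$$\chi_0:=\frac{1+\tanh J}{1-\tanh J}=\exp\big(K_2|h_0h_\nu|/2\sigma^2\big).$$
At $\psi=0$ we have $R_{ik}=(\tanh J)^{|i-k|}$. Let $\lambda_L$ be the largest eigenvalue of this matrix and $\xi>0$ its eigenvector. Since $\lambda_L$ is at least the average row sum, $\lambda_L\to\chi_0$.

**Lemma 3.** *Every linear ISI channel has $\chi\ge\chi_0$, with equality for the DIC. The pDIC has $\chi=2$ for all $K_2$ and $\sigma$.*

*Proof.* On a linear ISI channel, pin all bits except $\nu,2\nu,\dots,L\nu$ and cancel the remaining fields. Up to alternating sign changes, these $L$ bits form the zero-field chain. So $\chi\ge\lambda_L$ for every $L$. On the DIC, every $\mu_\theta$ is itself a chain, which gives equality.

On the pDIC, the states $z_i$ form a Markov chain under $\mu_\theta$. We couple two paths conditioned on $x_i=0$ and on $x_i=1$. Their states agree at exactly one of the times $i-1$ and $i$. On that side, continue them identically. On the other side, continue them independently until they meet, and identically afterwards.

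If the states differ at both ends of a step, the inputs at that step agree. So the inputs differ at $i$ and at no more than one other position. Thus $\sum_k|R_{ik}|\le2$ and $\chi\le2$.

Conversely, take $N$ even and $y=(H,H,-H,-H,H,H,\dots)$. With $y_{N+1}=0$, the squared distance is a constant plus $\sum_ix_i-2\sum_iz_i(y_i-y_{i+1})$. As $H\to\infty$, the even-time states are forced to alternate. Then $\mu_0$ tends to a product of uniform pairs $(s,-s)$, whose correlation matrix has eigenvalue $2$. ∎

### B. Convergence Analysis

**Theorem 4.** *Consider any code and any FSC with $W>0$, and suppose that*
$$K_1>\ell\,d_v\,\chi(y)\,K_2 .$$
*From every initial $u$, Algorithm 1 decreases $F$ monotonically to its minimum, and $\gamma$ converges to its value at the optimum. If all checks have degree at least three, $u$ converges to the unique minimizer.*

*Proof.* Let $V$ be the space of $\delta$ such that $\sum_j\delta_{ij}=0$ for all $i$ and $\delta_j\cdot s=0$ for all $j$ and $s\in\mathcal E_j$. The functions $F,\gamma,\Lambda$ are invariant under $V$.

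Each $\mathcal E_j$ has mean zero, so $\delta_j\cdot s$ is constant on $\mathcal E_j$ only if it vanishes there. The Hessian of $F$ is a sum of variances and is therefore positive definite modulo $V$. Also,
$$F(u)\ge\sum_j\max_{s\in\mathcal E_j}u_j\cdot s+\sum_i\Big|\sum_ju_{ij}\Big|-\text{const},$$
so the sublevel sets are compact modulo $V$. Hence the minimizer exists and is unique modulo $V$. If all checks have degree at least three, each $\mathcal E_j$ spans its space and $V=0$.

Now consider one outer iteration $u\mapsto u'$. Put $c(t)=\ln\cosh t$ and $\tau=\kappa\ell d_v\chi(y)<1$. An update with increment $\Delta=\gamma_i-\Lambda_{ij}$ changes the check part of $F$ by exactly $c(\gamma_i)-c(\Lambda_{ij})$. Here $\Lambda_{ij}$ is evaluated just before the update.

For the trellis part, apply Lemma 2 with $\delta=\theta'-\theta$, noting that $\ln\mathbb Ee^{ts_i}=c(\gamma_i+t)-c(\gamma_i)$. Bit $i$ receives at most $\ell d_v$ updates. After padding with zeros, $\chi(y)\delta_i$ is the average of $\ell d_v$ numbers $-\tau\Delta$. By convexity, the trellis part increases by at most
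$$\frac1\tau\sum_{\text{updates}}[c(\gamma_i-\tau\Delta)-c(\gamma_i)].$$
Adding the two parts gives
$$F(u)-F(u')\ge\frac1\tau\sum_{\text{updates}}\Big[(1-\tau)c(\gamma_i)+\tau c(\Lambda_{ij})-c\big((1-\tau)\gamma_i+\tau\Lambda_{ij}\big)\Big].$$

Every bracket is nonnegative. So the iterates stay in one sublevel set, $\gamma$ stays bounded, and the brackets tend to zero. A bracket increases strictly as $\Lambda_{ij}$ moves away from $\gamma_i$, so all increments tend to zero. By (3) and continuity, $\nabla F\to0$ along the iterates. Every limit point modulo $V$ is therefore the minimizer. ∎

In particular, $K_1>2\ell d_vK_2$ suffices on the pDIC, at every block length and noise level.

### C. Divergence Analysis

**Theorem 5.** *Suppose that $K_1<d_v\chi K_2$, and let $\ell\ge1$. Consider either*

*(a) a linear ISI channel and any column-regular code in which each check has at least three bits outside the last $n_0$ positions, for a suitable $n_0$ depending only on the channel, $\sigma$, $K_1$, $K_2$, and $d_v$; or*

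*(b) the pDIC and any column-regular code of even length whose checks have degree at least three.*

*For a nonempty open set of received words, the Jacobian of one outer iteration at the optimum has spectral radius greater than one.*

*Proof.* Suppose that $u_{ij}=\gamma_i$ on all edges and that each check has three bits with $\gamma_i=0$. Every $l_{ij}$ then has two zero factors, so it vanishes together with its gradient. By (3), $u$ is the optimum. For any $\ell$, the Jacobian is
$$\delta u_{ij}\mapsto-\kappa\sum_kR_{ik}\sum_{j'}\delta u_{kj'} .$$
On perturbations that do not depend on $j$, it acts as $-aR$. So we seek such a point with $a\lambda_{\max}(R)>1$.

(a) Since $a\chi>1$, some block of length $n$ and some total field give $a\lambda_{\max}>1$. Put $n_0=n+\nu$. The last $n$ bits of a longer block have the same couplings as this block.

Give the preceding $\nu$ bits a large total field $H$. Choose the fields on the last $n$ bits so that their law, given that these $\nu$ signs are $+1$, is the chosen one. Choose the first $N-n_0$ fields to minimize the partition function. The minimum exists, and it makes $\gamma_i=0$ on those bits.

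For large $H$, the correlation submatrix of the last $n$ bits has an eigenvalue above $1/a$, and hence so does the full matrix. Let $\psi$ be the resulting total field. Set $u_{ij}=\gamma_i$ and choose $y$ so that $\phi=\psi+a\gamma$. Then $\phi+\theta=\psi$, as required.

(b) Use the received word from Lemma 3. As $H\to\infty$, the function $F-F(0)$ and the iteration map converge locally uniformly, with their derivatives. In the limit, $\gamma(0)=0$, the unique minimizer is $u=0$, and the Jacobian has eigenvalue $-2a<-1$. The minimizers and Jacobians converge, so large $H$ suffices.

In both cases the optimum and the Jacobian depend continuously on $y$, which gives an open set. ∎

**Remark 6.** The factor $\ell$ in Theorem 4 is nearly necessary for stability. Let $\ell\ge2$. On the DIC with $N=2L+1$, join bits $i$ and $i+L+1$, for $i\le L$, by $d_v$ checks of degree two. Pin the middle bit and give all other bits mean zero. Then $u=0$ is optimal, and the two halves tend to independent zero-field chains.

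Perturb the messages of the two halves by $p_1\xi$ and $p_2\xi$, and put $b=a\lambda_L$. One linearized iteration gives
$$p_2'=p_2+\ell b(p_1-p_2),\qquad p_1'=-bp_2-p_2' .$$
The characteristic polynomial is $t^2-(1-2\ell b)t+\ell b^2$. It is negative at $t=-1$ for $1/(\ell-1)<b<1$, and the product of its roots exceeds one for $b\ge1$. Thus instability occurs for some code whenever $K_1<(\ell-1)d_v\chi K_2$.

Linear instability does not by itself rule out convergence from $u=0$. The next theorem does.

**Theorem 7.** *Consider a linear ISI channel and an integer $q\ge1$ with*
$$q\,d_v<K_1/K_2<d_v\chi_0 .$$
*There is an $n_0$ with the following property. Let $U\subseteq\{n_0+1,\dots,N\}$ be a union of intervals of length at most $q$, separated by gaps of at least $\nu$ positions. Take any column-regular code with at least three bits of every check in $U$. For a nonempty open set of received words and every $\ell$, Algorithm 1 started at $u=0$ does not converge: $\gamma_\nu$ stays away from zero and changes sign at every iteration.*

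*Proof.* Choose $L$ with $a\lambda_L>1$. Put $n_0=(L+1)\nu$ and $S=\{\nu,2\nu,\dots,L\nu\}$, and let $P$ be the complement of $S\cup U$.

Given $s_P\equiv1$, the set $S$ and the intervals of $U$ are independent. Choose $\phi$ so that, under this conditioning, the intervals have zero field and $S$ is the chain with field $\eta\xi$, where $\eta>0$ is small. Alternating sign changes on $S$ do not affect what follows. Take $\phi_i$ very large on $P$.

Put $\omega=(a\lambda_L-1)/2$ and $\psi=\eta\xi+\theta_S$. We prove three claims by induction, all of which hold initially:

1. For $i\in P$, the total field is within $a\phi_i/(1+a)$ of $\phi_i/(1+a)$.
2. For $i\in U$, we have $|u_{ij}|\le\eta$.
3. Alternately, $\psi\ge\eta\xi$ and $\psi\le-\omega\eta\xi$.

Since $a<1$, Claim 1 keeps the total fields on $P$ above $(1-a)\phi_i/2$. On $S\cup U$, therefore, $\gamma$ is within $\eta^2$ of its value under the conditioning. This remains true after a sufficiently small change of $y$, because $|R_{ik}|\le1$.

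By Claim 2, every check term satisfies
$$|\operatorname{artanh}l_{ij}|\le\operatorname{artanh}(\tanh^2\eta)\le\eta^2 .$$
On $U$, the conditional value of $\gamma_i$ vanishes at $\theta=0$ by symmetry, so its magnitude is at most $qa\eta$. Each update thus gives $|u_{ij}|\le qa\eta+2\eta^2\le\eta$, which preserves Claim 2.

By (1), a total field $t$ on $P$ becomes $\phi_i-at$, up to an error of at most $D_i+1$. This preserves Claim 1 for large $\phi_i$.

Finally, let $\Gamma(\psi)$ be the vector $\gamma$ of the chain. It is increasing in each coordinate, and $\Gamma(t\xi)=t\lambda_L\xi+o(t)$. The new field is $\psi'=\eta\xi-a\Gamma(\psi)+O(\eta^2)$, with a uniform error. Hence, for small $\eta$,
$$\psi\ge\eta\xi\ \Rightarrow\ \psi'\le-2\omega\eta\xi+o(\eta)\le-\omega\eta\xi,$$
$$\psi\le-\omega\eta\xi\ \Rightarrow\ \psi'\ge(1+\omega a\lambda_L)\eta\xi-o(\eta)\ge\eta\xi .$$
This proves Claim 3. The theorem follows because $\gamma_S=\Gamma(\psi)+O(\eta^2)$. ∎

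**Remark 8.** This proof uses only a bound on $|l_{ij}|$. It therefore also covers parallel inner updates and stale check messages.

Suitable codes exist for $q=1$. Take a large cover of the complete bipartite graph with $d_v$ checks and $d>3(\nu+1)$ bits, and place the copies of three of its bits at spacing $\nu+1$ after position $n_0$. On the DIC with $\ell=1$, the critical value for guaranteed convergence from $u=0$ is thus exactly
$$K_1=d_vK_2\,e^{K_2/2\sigma^2}.$$
The PR2 parameters of [1], namely $K_1=1000$, $K_2=10$, and $d_v=3$, satisfy the inequalities of Theorem 7 with $q=33$ whenever $\sigma^2<1.4$.

Raising $K_1$ restores convergence at the following cost.

**Lemma 9.** *On a linear ISI channel, let $B=\max_i(|\phi_i|+D_i)$. After $t$ iterations from $u=0$, with $4a\ell t\le1$, we have $\|\theta\|_\infty\le4a\ell tB$.*

*Proof.* While $\|\theta\|_\infty\le B$, (1) gives $\|\gamma\|_\infty\le2B$. Also $|\operatorname{artanh}l_{ij}|\le\min_{r\in\mathcal N(j)\setminus i}|u_{rj}|$. In one round, the first updated message of a check exceeds the old maximum magnitude by at most $2B$. Every later message of that check exceeds the first in magnitude by at most $2B$. So a round increases $\|u\|_\infty$ by at most $4B$. ∎

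By (1), a bit with $|\phi_i|-D_i>\eta B$ keeps its first decision for as long as $4a\ell t\le\eta$. For a fixed received word, this margin $\eta$ does not depend on $K_2$. If $K_1\ge d_v\chi_0K_2$, correcting such a bit takes more than $\eta\chi_0/4$ inner rounds in total, which is exponential in $K_2$.

## IV. Error-Floor Performance of the Iterative Joint LP Decoder

Fix a code, a transmitted codeword $x^*$, and the decoder parameters. Let $P_e$ be the probability of not returning $x^*$, and define
$$d^2_{\rm eff}=\limsup_{\sigma\to0}\,(-8\sigma^2\ln P_e).$$
Uncoded Viterbi detection on the unterminated DIC has $d^2_{\rm eff}=1$.

### A. Code Construction

Let $d\ge10$ with $d\equiv2\pmod4$, let $3\le d_v<d$, and let $r\ge1$. The *base graph* is a finite cover, of girth greater than $4r$, of the complete bipartite graph with $d_v$ checks and $d$ variables. (Every finite graph has covers of arbitrarily large girth.) Its variables fall into $d$ equal classes, and each check meets each class once. Order the variables in repeated groups of classes $1,2,\dots,d-1$, followed by all of class $d$.

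Let $Q$ be a multiple of $d$. Replace each base variable by a *block* of $Q$ consecutive bits and each base edge by a $Q\times Q$ circulant permutation. An edge of class $k$ receives any integer shift in $[kQ/d,\ kQ/d+Q/2d]$. This gives a $(d_v,d)$-regular quasi-cyclic code whose length $N$ is proportional to $Q$.

Let $x^*$ be one on classes $2,4,\dots,d-2$ and zero elsewhere. It is a codeword of weight $(1/2-1/d)N$. Let $A$ be the final interval, formed by class $d$. Every block outside $A$ borders a transition of $x^*$.

**Theorem 10.** *Send $x^*$ over the DIC. Let $\ell\ge4$ and $K_1\ge25\ell d_vK_2$.*

*(a) Joint LP decoding has $d^2_{\rm eff}\ge(d_v-1)^r/8$ for every $Q$.*

*(b) If $K_1/K_2\le d_vQ/(36d)$, Algorithm 1 has $d^2_{\rm eff}\le1$ for every $T$, including $T=\infty$.*

*(c) Without the restriction in (b), if $T\le Q/(720d\ell)$, Algorithm 1 has $d^2_{\rm eff}\le(1+1440\,d\ell T/Q)^2$.*

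For fixed $r$, the iterative decoder thus needs $\Omega(N)$ BCJR passes, or $\Omega(N^2)$ operations, to obtain any fixed coding gain on $x^*$. The gain of the joint LP is arbitrarily large when $r$ is large.

### B. Trellis and Check Dynamics

Part (b) comes from an oscillation of the entire word. Assume its hypotheses, and divide $u,\gamma,\theta$ by $2J=K_2/2\sigma^2$. Define
$$C(x)=\sum_i(y_i-x_i+x_{i-1})^2-\theta\cdot s,\qquad \bar\gamma_i=\tfrac12\Big[\min_{x_i=1}C-\min_{x_i=0}C\Big].$$
Let $\boxplus$ denote the product of the signs of its arguments times their least magnitude. Then $\gamma_i$ differs from $\bar\gamma_i$ by at most $N\ln2/4J$. The check term in (2) differs from $\boxplus$ by at most $\ln d/4J$. Both errors vanish uniformly as $\sigma\to0$.

Let $k$ be the first position of $A$. Let $y^\circ$ be the noiseless output of $x^*$, except that $y^\circ_k=1/2$. The two *targets* are $\tilde x=x^*\oplus1_A$ and its complement. Both violate every check.

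Put $\rho=\lfloor8/a\rfloor+1\le Q/4d$. Call a bit *interior* if its block has at least $\rho$ positions on each side of it. The shifts within a check differ cyclically by at least $Q/2d\ge2\rho$, so each check has at most one non-interior bit. At most $2\rho d\le Q/2$ copies of a base check have such a bit. Hence some check has only interior bits.

**Lemma 11.** *Let $y=y^\circ$, let $t$ be the sign vector of a target, and let $\theta_i=\alpha_it_i$ with $a/2\le\alpha_i\le0.08$. Then $t_i\bar\gamma_i=1+\alpha_i$ for interior bits, and $-0.08\le t_i\bar\gamma_i\le1.08$ for all bits.*

*Proof.* Call a bit *wrong* if it differs from the target. This costs $2\alpha_i$. Correcting $\rho$ consecutive wrong bits of one block saves at least $a\rho>8$, and it raises at most two squared terms by at most $4$ each.

Now fix the value of an interior bit $i$. An optimal path must have a correct bit on each side of $i$ within the block. Between these two bits $y^\circ$ vanishes. So the target is the cheapest segment there, and a segment that is wrong at $i$ costs at least $2+2\alpha_i$ more. Flipping bit $i$ alone attains this, which proves the first claim.

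Unconstrained optimal paths therefore agree with the target on all interior bits. The remaining optimization splits into one piece at each block boundary and one at each end.

At the right end, the target has zero cost. At the left end, it has the fewest steps possible. At a boundary, let $b$ be the first position of the new block and $e\in\{0,\pm1\}$ the step of the target there. There are two cases.

- If $e=y^\circ_b=0$ or $ey^\circ_b\ge1/2$, the target minimizes every term.
- Otherwise $ey^\circ_b\le-1/2$. Subtract $(y_b^\circ)^2$ from the cost. A step away from $b$ then costs $1$, the step $e$ at $b$ costs at least $2$, and the step $-e$ at $b$ costs at least $-1$. The steps sum to $e$, so together they cost at least $1$. A path that is correct at both $b-1$ and $b$ costs at least $2$. A path that is wrong at $i\in\{b-1,b\}$ costs at least $1+2\alpha_i$, which is attained by flipping only $i$. One of these two flips is optimal and the other is within $0.16$ of it. So $|\bar\gamma_i|\le0.08$ for these two bits.

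Every other bit is correct in the optimal path just described. Flipping it raises at most two squared terms by at most $1$ each. Thus $0\le t_i\bar\gamma_i\le1+\alpha_i$. ∎

**Lemma 12.** *Let $v_{1-d},\dots,v_0\in[-2\ell,-1/2]$, and let*
$$v_m=g_m+\boxplus(v_{m-1},\dots,v_{m-d+1}),\qquad 1\le m\le\ell d .$$
*Suppose that $g_m\in[0.9,1.1]$, except on one "weak" residue class modulo $d$, where $g_m\in[-0.1,1.1]$. Then the last $d$ values lie in $[1/2,2\ell]$.*

*Proof.* Let $p\ge1$ be the first index with $v_p\ge-1/2$. Up to $p$, the arguments of $\boxplus$ are all at most $-1/2$, and their number is odd. So $v_m\ge g_m+v_{m-1}$ for $m\le p$, and $|v_p|\le0.6$. A full round gains at least $0.9(d-1)-0.1\ge8$. Since $8(\ell-3)\ge2\ell$, we have $p\le(\ell-3)d$.

For the upper bound, note that $|v_m|\le1.1+|v_{m'}|$ whenever $m-d<m'<m$. Hence, for $m\ge p$,
$$|v_m|\le0.6+1.1\lceil\ell d/(d-1)\rceil\le2\ell .\tag{4}$$

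For $p<m<p+d$, non-weak values are at least $0.3$ and a weak value is at least $-0.7$. Let $w$ be the first weak index with $w\ge p$. We claim that $v_m\ge0.2$ for $w<m<w+d$.

This is immediate if $|v_w|\le0.7$. Otherwise $v_w>0.7$, so $v_{p+1},\dots,v_{p+d-1}$ are all positive. The remaining values before index $w+d$ are then at least $0.9$.

It follows that $v_{w+d}\ge0.1$ and that all later values are at least $0.9$. Since $w+d<(\ell-1)d$, this covers the last round. ∎

### C. Proof of Theorem 10

*Part (b).* Fix $0<\eta\le10^{-3}$. Consider the event that $y_k\in[1/2+\eta,1/2+2\eta]$ and $|y_i-y_i^\circ|\le\eta/N$ for $i\ne k$. Replacing $y^\circ$ by $y$ changes $\bar\gamma_i$ by at most $2\|y-y^\circ\|_1\le0.006$. For small $\sigma$, the combined approximation error in each update is therefore at most $0.02$.

Let $t$ be the sign vector of $\tilde x$ in odd iterations and of its complement in even iterations. The product of $t$ over every check is $-1$. In the variables $v_{ij}=t_iu_{ij}$, the update becomes
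$$v_{ij}\leftarrow g+\boxplus_{i'\in\mathcal N(j)\setminus i}\,v_{i'j},$$
where $g$ is within $0.02$ of $t_i\bar\gamma_i$ evaluated at $y^\circ$. We claim that every iteration ends with all $v_{ij}\in[1/2,2\ell]$.

In the first iteration, $\theta=0$ and $\tilde x$ minimizes every term of $C$. A single flip costs at most $2$, so $0\le t_i\bar\gamma_i\le1$. For $i\notin A$, a path that is wrong at $i$ has its first error before $k$, at a cost of $1$. So $t_i\bar\gamma_i\ge1/2$ there.

Each check updates its single bit in $A$ last. The first round therefore gives values of at least $0.46$, and all later rounds give at least $0.9$. The bound (4) applies with $p=0$. This proves the claim for the first iteration.

Suppose the claim holds after some iteration. Reversing $t$ puts all $v_{ij}$ in $[-2\ell,-1/2]$. It also gives $\theta_i=\alpha_it_i$ with $a/2\le\alpha_i\le2\ell a\le0.08$. Lemmas 11 and 12 now prove the claim for the next iteration.

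On our event, $\tilde x$ is the unique minimizer of $C$ at $\theta=0$, with margin at least $2\eta$. For small $\sigma$, the first decision is thus $\tilde x$, which is not a codeword. Every later decision agrees with a target on the interior bits, so it violates a check that has only interior bits. Hence no decision is ever a codeword.

The event has probability $\exp\big(-((1/2+\eta)^2+o(1))/2\sigma^2\big)$. Letting $\eta\to0$ proves (b).

*Part (c).* By (b), we may assume $a<36d/Q$. Put $\beta=720d\ell T/Q\le1$. For $\|y\|_\infty\le2$, the normalized parameters satisfy $B\le5$, $\phi_N=-y_N$, and $D_N=1/2$. Lemma 9 gives $|\theta_N|\le20a\ell T\le\beta$ throughout.

If also $y_N>1/2+\beta$, then (1) gives $\hat x_N=1\ne x_N^*$ in every iteration. The noiseless output at position $N$ is zero, so $d^2_{\rm eff}\le(1+2\beta)^2$.

*Part (a).* Suppose a feasible distribution, not concentrated on $x^*$, costs no more than $x^*$. Let $f_i=\Pr(x_i\ne x_i^*)$ under this distribution. Let $\Delta_i$ be the difference between the noiseless outputs of $x$ and $x^*$, and put $w_i=\mathbb E|\Delta_i|$. Since $\Delta_i$ is an integer,
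$$0\ge\sum_i\mathbb E[\Delta_i^2-2n_i\Delta_i]\ge\|w\|_1-2\|n\|_2\|w\|_2 .$$
Thus $\|n\|_2^2\ge\|w\|_1/(4\|w\|_\infty)$.

For each block $b$, let $M_b=\max_{i\in b}f_i$, and let $M=\max_bM_b$. Then $\|w\|_\infty\le2M$.

The LP constraints give $f_i\le\sum_{i'\in\mathcal N(j)\setminus i}f_{i'}$ for $i\in\mathcal N(j)$. The numbers $M_b$ inherit these inequalities on the base graph. As in [4], we expand the tree of depth $r$ from a maximizing block and obtain
$$\sum_bM_b\ge(d_v-1)^rM .$$
Summing the inequalities of the class-$d$ variables over all base checks shows that the blocks outside $A$ carry at least half of this sum.

At a transition of $x^*$, the equality $\Delta_i=0$ forces both adjacent bits to be correct. Correctness then propagates for as long as $\Delta$ vanishes. For a block $b$ outside $A$, $M_b$ is therefore at most the sum of $w_i$ over $b$ and the following position. Each position is counted at most twice, so $\|w\|_1\ge\frac14\sum_bM_b$.

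Failure thus requires $\|n\|_2^2\ge(d_v-1)^r/32$, and the Gaussian tail in fixed dimension gives (a). ∎

## V. Conclusions

The convergence guarantee of [1] extends to the TE schedule when $K_1/K_2>\ell d_v\chi$. For one inner round, this is the exact worst-case stability threshold on linear ISI channels and on the pDIC. Precoding the dicode channel reduces the required ratio from exponential in $K_2$ to a constant. Our negative results concern open sets of received words and, in Sec. IV, a particular codeword. They do not show that typical transmissions oscillate, and they are consistent with the simulations in [1].

The obstruction comes from changing all priors between two BCJR evaluations. If only one prior changes, Lemma 2 holds with $b=1$, and the proof of Theorem 4 gives convergence for $K_1>d_vK_2$. By reusing trellis messages as in [8], [9], such a sweep needs only one backward and one forward recursion, with each bit updated as the forward recursion reaches it. This schedule keeps the per-iteration complexity of TE and avoids the exponential threshold.
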